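# Learning a True Metric for Individual Fairness from Inconsistent Arbiters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individual Fairness cannot be enforced without a task-specific metric. Ilvento showed how to approximate one from human judgments when the judgments are consistent with a metric, the balls of that metric are learnable, and small balls carry noticeable probability. We remove the first and third conditions. Suppose that balls, or intersections of two balls in the case of triplet queries, are agnostically learnable. From polynomially many judgments by arbitrary arbiters, we construct a function that satisfies the triangle inequality on the entire universe. Its disagreement with the arbiters is within $\varepsilon$ of that of the best metric with such balls. We also construct a classifier that is exactly fair for the learned metric, and the two are jointly near-optimal.

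The running time is polynomial for every fixed $\varepsilon$. Its dependence on $\varepsilon$ is very large, and we prove that it must be superpolynomial for black-box reductions. The time becomes fully polynomial if disagreement is measured by a convex penalty and the triangle inequality is required only within each cohort to be classified.

## 1 Introduction

Individual Fairness [DHPRZ12] limits how differently a classifier may treat two people, according to how different they are for the task at hand. We state it for binary outcomes, writing $C(x)$ for the probability that $x$ receives the positive outcome.

**Definition 1 (Individual Fairness).** A classifier $C:U\to[0,1]$ is *fair* for a metric $D$ on $U$ if $|C(x)-C(y)|\le D(x,y)$ for all $x,y\in U$.

Ilvento [Ilv19] proposed obtaining the metric from a human arbiter. Her method learns the distances to a few representative individuals and infers other distances from the triangle inequality. It needs no parametric form for the metric, but it has two limitations.

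First, every answer must agree with one underlying metric, up to a small additive error. Substantial disagreement between arbiters is left open, as is the case in which they agree on something unlearnable. Second, a distance is guaranteed to be preserved only if one of its endpoints is near a representative. In high dimension this can require exponentially many representatives.

One might instead train an unconstrained predictor $F(x,y)$ of the answers. But a classifier that satisfies the constraints of $F$ also satisfies those of its shortest-path closure. If $F$ places a single individual at distance zero from everyone, then only constant classifiers are fair, however accurate $F$ is on average. The learned function therefore needs to be a metric itself.

We show that a true metric with near-optimal agreement can be learned from arbitrary arbiters. This introduction gives the model and the results, and Section 2 discusses related work. Sections 3–9 contain the proofs, and Section 10 discusses limitations.

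### 1.1 Model

The universe is a set $U\subseteq\{0,1\}^n$, and we can sample from an unknown distribution $\mathcal U$ on it. A *metric* is a symmetric function $U\times U\to[0,1]$ that vanishes on the diagonal and satisfies the triangle inequality. Distinct individuals may have distance zero.

A *query pattern* is a fixed graph $([k],E)$ of maximum degree $\Delta\ge1$. A query shows the arbiters a tuple $u\in U^k$ and concerns the distances along $E$. For a symmetric function $F$, write $F(u)=(F(u_a,u_b))_{ab\in E}$. We identify an answer with the penalty it assigns to each possible vector of distances.

**Definition 2 (Judgment and disagreement).** A *judgment* on $u$ is an efficiently computable function $\ell:[0,1]^E\to[0,1]$. It is drawn, independently for each query, from an arbitrary distribution depending on $u$. The *disagreement* of $F$ with the arbiters is
$$L(F)=\mathbb E_{u\sim\mathcal U^k}\,\mathbb E_\ell\,\ell(F(u)).$$
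Judgments are *Lipschitz* if $|\ell(d)-\ell(d')|\le\|d-d'\|_\infty$.

All three query types of [Ilv19] fit this definition.

- A real-valued answer $z$ gives $\ell(d)=|d_{12}-z|$, or a penalty that weighs overestimates more heavily. Here $\Delta=1$.
- A triplet answer "$u_1$ is closer to $u_2$ than to $u_3$" gives the penalty $\mathbf 1[d_{12}\ge d_{13}]$, a version with a margin, or the Bradley–Terry log loss. Here $\Delta=2$.
- A quad answer compares $d_{12}$ with $d_{34}$ in the same way. Here $\Delta=1$.

Other Lipschitz constants are handled by rescaling, and query types can be mixed by placing their patterns side by side. The model allows persistent mistakes, cyclic comparisons, and panels from which a random member answers each query.

As in [DHPRZ12], the decision maker has a known cost $c(x,p)\in[0,1]$, which we take to be 1-Lipschitz in $p$. Write $V(C)=\mathbb E_{x\sim\mathcal U}\,c(x,C(x))$. A reader interested only in the metric may set $c=0$.

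### 1.2 Contributions

**A metric on the whole universe.** We obtain near-optimal disagreement for every Lipschitz penalty, convex or not, with no density assumption (Theorem 1).

**Agreement with relative judgments.** Ilvento observes that her approximations can reverse the arbiter's comparisons. We nearly minimize the probability of contradicting a triplet answer, with no margin and no real-valued queries (Theorem 2).

**The cost of the triangle inequality.** For convex penalties, enforcing it on each cohort takes fully polynomial time (Theorem 3). No black-box reduction can enforce it everywhere in fully polynomial time (Theorem 4).

### 1.3 Preliminary terminology and definitions

The *threshold functions* of a metric $D$ are the indicators of its balls, $T^r_t(x)=\mathbf 1[D(r,x)\le t]$. For each $r\in U$, fix a class $H_r$ of Boolean functions on $U$ that contains the two constants. Our benchmark is
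$$\mathcal M=\{D\text{ a metric}:\ T^r_t\in H_r\text{ for all }r,t\}.$$
Balls with different centers need not share any parameters.

**Definition 3 (Agnostic learner).** An *agnostic learner* for a class $\mathcal F$ receives $m(\varepsilon)$ independent examples $(x,w)$ from any distribution on $U\times[-1,1]$. In time $\mathrm{poly}(n,1/\varepsilon)$ it outputs an efficiently computable $g:U\to[0,1]$ such that
$$\mathbb E[w\,g(x)]\ge\mathbb E[w\,h(x)]-\varepsilon\qquad\text{for all }h\in\mathcal F.$$
The expectation on the left includes the randomness of $g$.

Rounding $w$ randomly to $\pm1$ shows that this is the usual notion.

**Assumption 1.** There is an algorithm that, given $r_1,\dots,r_\Delta$, is an agnostic learner for the products $h_1\cdots h_\Delta$ with $h_i\in H_{r_i}$.

For $\Delta=1$, this is the agnostic form of Ilvento's assumption that threshold functions are learnable. It is stronger than her realizable form. Proposition 16 shows that arbitrary arbiters make the strengthening necessary.

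### 1.4 Learning a metric on the whole universe

**Theorem 1.** Suppose that Assumption 1 holds and judgments are Lipschitz. There is an algorithm that always outputs programs computing a metric $\hat D$ on $U$ and a classifier $\hat C$ that is fair for $\hat D$. For every $D\in\mathcal M$ and every classifier $C$ that is fair for $D$,
$$\mathbb E\big[L(\hat D)+V(\hat C)\big]\le L(D)+V(C)+\varepsilon .$$
The algorithm requests $m(\varepsilon')^k\,\mathrm{poly}(1/\varepsilon)$ nonadaptive judgments, where $1/\varepsilon'=\mathrm{poly}(1/\varepsilon)$. Training and evaluation take time $f(\varepsilon)\,\mathrm{poly}(n)$, where $f$ is a tower of height $\mathrm{poly}(1/\varepsilon)$. Evaluation makes no queries to the arbiters.

The comparison classifier $C$ need not be learnable or efficiently computable. For a consistent arbiter, the theorem gives the following.

**Corollary 1.1.** Suppose that Assumption 1 holds with $\Delta=1$ and that the arbiter answers real-valued queries according to some $D\in\mathcal M$. Then we can achieve both $\mathbb E|\hat D(x,y)-D(x,y)|\le2\varepsilon$ and $\mathbb E V(\hat C)\le V(C)+\varepsilon$ for every $C$ that is fair for $D$.

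*Proof.* Apply Theorem 1 with penalty $|d-z|$, cost $\varepsilon c$ and accuracy $\varepsilon^2$. Then use $L(D)=0$, $L\ge0$ and $0\le V\le1$. ∎

For the next theorem, a triplet judgment may be any function of whether $d_{12}$ is less than, equal to, or greater than $d_{13}$. In particular, $L$ can be the probability of contradicting a random answer. We replace intersections of balls by *bisectors*, namely the functions $a\mapsto\mathbf 1[D(a,b)<D(a,c)]$ and $a\mapsto\mathbf 1[D(a,b)\le D(a,c)]$.

**Theorem 2.** Suppose that Assumption 1 holds with $\Delta=1$. Suppose also that there is an algorithm that, given $b,c$, is an agnostic learner for a Boolean class $H_{b,c}$ containing the constants. Then $m(\Omega(\varepsilon))^3\,\mathrm{poly}(1/\varepsilon)$ triplet judgments and time $2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(n)$ suffice to learn and evaluate a metric $\hat D$ on $U$ with
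$$\mathbb EL(\hat D)\le L(D)+\varepsilon$$
for every $D\in\mathcal M$ that is positive off the diagonal and has its bisectors in the classes $H_{b,c}$. Here $m$ bounds the sample sizes of both learners.

Both theorems can be made to hold with probability $1-\delta$. By Markov's inequality, one run is within $2\varepsilon$ of the benchmark with probability at least $\varepsilon/4$. It suffices to validate $O(\varepsilon^{-1}\log(1/\delta))$ runs on fresh judgments.

As an example, let $H_r$ contain all functions of at most $s$ attributes, for a constant $s$. Exhaustive search satisfies Assumption 1, so Theorem 1 needs only $(\log n)^k\,\mathrm{poly}(1/\varepsilon)$ judgments.

The proofs of Theorems 1 and 2 call the learner only on the marginal $\mathcal U$, with accuracy depending on $\varepsilon$ alone. Distribution-specific learners therefore suffice. On the uniform cube, intersections of boundedly many quadratic threshold functions are agnostically learnable in polynomial time for each fixed $\varepsilon$ [KKMS08, DHK+10]. In that setting Theorem 1 competes, in polynomial time for each fixed $\varepsilon$, with every metric whose balls are ellipsoids, even if their shapes vary with the center.

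### 1.5 Relaxing where the triangle inequality holds

Many decisions are made for one cohort at a time, such as a year's applicants. Call Lipschitz judgments *convex* if they are convex functions with computable subgradients in $[-1,1]^E$.

**Theorem 3.** Suppose that judgments are convex and that Assumption 1 holds with $\Delta=1$, whatever the query pattern. An algorithm can collect $O(m(\Omega(\varepsilon))^2/\varepsilon^6)$ judgments once, with the following guarantee.

Given a later cohort of any number $N\ge k$ of independent draws from $\mathcal U$, it computes a metric on the cohort in time $\mathrm{poly}(n,N,1/\varepsilon)$, with no further judgments. For every $D\in\mathcal M$, the expected penalty of this metric on a random tuple of $k$ different cohort members is at most $L(D)+\varepsilon$.

All our algorithms are *black-box*: they use the arbiters, the threshold learner and its hypotheses only as oracles.

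**Theorem 4.** Consider real-valued queries with penalty $|d-z|$. Suppose a black-box algorithm always outputs a program for a metric $\hat D$ on $U$, and achieves $\mathbb EL(\hat D)\le\inf_{\mathcal M}L+\varepsilon$. Then training plus one evaluation takes worst-case time $(1/\varepsilon)^{\Omega(\log(1/\varepsilon))}$. This holds even if $n=O(\log^2(1/\varepsilon))$ and every $H_r$ has at most five members.

### 1.6 Outline of the construction

We first learn to predict the arbiters' answers without regard to the triangle inequality (Section 4).

We then show that every metric nearly fits a finite *template*. A template has a bounded number of types and assigns an interval of distances to each pair of types. Any selection from these intervals is a metric, even if individuals are assigned the wrong types (Section 5).

Next we minimize a known penalty over all metrics that fit a template. One sample of representatives reduces the choice of a distance for every pair to the choice of a short profile for every individual. A second sample reduces this to boundedly many guesses (Section 6). Neither sample is shown to the arbiters, so the size of the template does not affect the number of judgments.

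Finally, we alternate between optimizing against the predicted answers and correcting the prediction (Section 7).

## 2 Related Work

The closest work on eliciting a general metric is [Ilv19]. Gillen et al. [GJKR18], Mukherjee et al. [MYBS20] and Olson et al. [OZDS26] work with Mahalanobis metrics. The last of these allows noisy triplets under a Bradley–Terry model. Kumar and Dasgupta [KD24] learn smooth distance functions from triplet queries. Jung et al. [JKN+19] allow unstructured judgments and learn a classifier, but do not produce a metric. Rothblum and Yona [RY18] study fairness on most pairs for a given metric.

The statistical side of our problem is understood. Livni and Mansour [LM19] prove uniform convergence for graphs whose neighborhoods have bounded VC dimension. Coregliano and Malliaris [CM24] characterize agnostic learnability of relations in similar terms. These results give no efficient way to search $\mathcal M$.

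On the computational side, Gheorghiu [Ghe27] learns DNFs agnostically by querying a Cartesian grid and preserving correlations one coordinate at a time. The two-step prediction scheme behind it appears in [PSA+14]. Section 4 is a version of this method, and we do not claim the idea as new. Its line procedure is the multiaccuracy algorithm of [TTV09, HKRR18]. See [CGK+26] for a reduction from agnostic learning to multiaccuracy. These methods output unconstrained predictors, whereas our task is to output a metric. The correction loop in Section 7 is in the spirit of loss outcome indistinguishability [GHK+23].

Templates are a metric counterpart of local repair [AT10] and approximate homomorphisms [FZ22]. Section 6 builds on exhaustive sampling for dense problems [AKK95, GGR98], where variables belong to vertices. Ours belong to pairs, as in nondeterministic property testing [LV13], and must obey hard constraints. Our lower bound uses the constructions of Behrend [Beh46] and Ruzsa and Szemerédi [RS78], following lower bounds for testing triangle-freeness [AS04] and metrics [BKW24]. Tan and Teske [TT26] give further lower bounds for testing metrics in Hamming distance.

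## 3 Additional definitions and terminology

Constants may depend on the query pattern, and arithmetic has unit cost. For functions on $U^k$, write $\langle F,G\rangle=\mathbb E_{u\sim\mathcal U^k}F(u)G(u)$. We will use the standard regret bound for projected gradient descent several times.

**Lemma 5 ([Zin03]).** Let $\mathcal K$ be a closed convex set of diameter at most $a$ in a Euclidean space. Let $x_1\in\mathcal K$ and $x_{t+1}=\Pi_{\mathcal K}(x_t-\eta g_t)$, where $\|g_t\|\le b$ and $\eta=a/(b\sqrt T)$. However the $g_t$ are chosen,
$$\frac1T\sum_{t=1}^T\langle g_t,x_t-x\rangle\le\frac{ab}{\sqrt T}\qquad\text{for all }x\in\mathcal K.$$

We call this update a *descent step along $g_t$*. If $\mathcal K$ consists of all functions into an interval, the projection is pointwise clipping.

**Rounding.** For an integer $1/\alpha$, let $\Gamma=\{\alpha,2\alpha,\dots,1\}$. Let $t^+$ be the least element of $\Gamma$ that is at least $t$. A *$\Gamma$-metric* is a symmetric $S:U\times U\to\Gamma$ that satisfies the triangle inequality and has $S(x,x)=\alpha$. Setting its diagonal to zero gives a metric.

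If $D$ is a metric, then $D^+$ is a $\Gamma$-metric. If $C$ is fair for $D$, then $C^-=\alpha\lfloor C/\alpha\rfloor$ is fair for $D^+$, because $|\lfloor s\rfloor-\lfloor t\rfloor|\le\lceil|s-t|\rceil$.

**Lines.** A *line* in $U^k$ is obtained by fixing all coordinates but one, which is its *direction*. A family of functions $U^k\to[0,1]$ is *line-learnable* if some algorithm, given a line, is an agnostic learner for the restrictions of the family to that line. Here we let hypotheses take values in $[-B,B]$ for a constant $B$.

The following criterion is sufficient. Suppose that on each line every restriction has the form $B(h-h')$, where $h$ and $h'$ lie in the convex hull of an agnostically learnable class. Run its learner on the labels $w$ and $-w$ with accuracy $\varepsilon/(2B)$, obtaining $g$ and $g'$. Then $B(g-g')$ has accuracy $\varepsilon$.

**Lemma 6.** Under Assumption 1 with $\Delta=1$, the family $\mathcal M$ of functions on $U^2$ is line-learnable. Under Assumption 1, so is the family $\{u\mapsto\mathbf 1[D^+(u)=d]:D\in\mathcal M\}$ for each $d\in\Gamma^E$.

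*Proof.* The first claim follows from $D(r,\cdot)=1-\int_0^1T^r_t\,dt$.

For the second, a restriction to a line is either zero or a product of at most $\Delta$ factors $\mathbf 1[D^+(r,\cdot)=t]$, whose centers $r$ are determined by the line. Such a factor equals $T^r_t-T^r_{t-\alpha}$ if $t>\alpha$, and $T^r_\alpha-0$ if $t=\alpha$. Pad to $\Delta$ factors with copies of $1-0$ and expand. This gives $2^{\Delta-1}$ products of each sign, so the criterion applies with $B=2^{\Delta-1}$. ∎

## 4 From human judgments to predictions

Throughout this section, $\mathcal G$ is a line-learnable family on $U^k$. Lemma 7 replaces an unknown function $z$ on one line by a computable surrogate $p$. The surrogate need not be close to $z$. It only has to preserve a comparison between a known function and the benchmark.

**Lemma 7.** Fix a line and functions $z:U\to[-1,1]$ and $f:U\to[0,1]$ on it. There is a procedure that evaluates $f$ freely, reads $z$ only at $O(m(\Omega(\varepsilon))/\varepsilon^2)$ independent samples, and outputs $p:U\to[-1,1]$ with
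$$\mathbb E\langle z-p,f-h\rangle\le\varepsilon$$
for every restriction $h$ of a member of $\mathcal G$ to the line.

*Proof.* Start with $p_1=0$. In round $t$, run the line learner with accuracy $\varepsilon/4$ on fresh samples labeled by $(p_t-z)/2$. Its output $g_t$ satisfies $\mathbb E\langle z-p_t,g_t-h\rangle\le\varepsilon/2$.

Obtain $p_{t+1}$ by a descent step along $g_t-f$ within $[-1,1]^U$. Lemma 5 with comparator $z$ gives
$$\frac1T\sum_t\langle z-p_t,f-g_t\rangle\le\frac{2(B+1)}{\sqrt T}\le\frac\varepsilon2$$
for a suitable $T=O(\varepsilon^{-2})$. Add the two bounds and output the average of the $p_t$. ∎

Applying this procedure in each direction gives a surrogate on all of $U^k$.

**Lemma 8.** Fix $Z:U^k\to[-1,1]$ and $F:U^k\to[0,1]$. There is a procedure that evaluates $F$ freely and reads $Z$ only on a grid $R_1\times\dots\times R_k$, where each $R_i$ is a sample of size $O(m(\Omega(\varepsilon))/\varepsilon^2)$. It outputs $P:U^k\to[-1,1]$ with
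$$\mathbb E\langle Z-P,F-M\rangle\le\varepsilon\qquad\text{for every }M\in\mathcal G.$$

*Proof.* Put $P_0=Z$. Define $P_i$ by applying Lemma 7 with accuracy $\varepsilon/k$ to the restrictions of $P_{i-1}$ and $F$ on every line in direction $i$. All these lines share one fresh sample $R_i$ and one fresh set of random coins. Output $P=P_k$.

**Accuracy.** The function $P_{i-1}$ is independent of the randomness of step $i$. Averaging Lemma 7 over lines gives $\mathbb E\langle P_{i-1}-P_i,F-M\rangle\le\varepsilon/k$. Sum over $i$.

**Queries.** By induction, $P_i(u)$ depends on $Z$ only through its values on $R_1\times\dots\times R_i\times\{u_{i+1}\}\times\dots\times\{u_k\}$. ∎

We can now run gradient descent with surrogates in place of gradients. A *table* is a random function $U^k\to[-1,1]$ whose entries are generated only when they are read.

**Proposition 9.** Let $\mathcal K\subseteq[0,1]^{U^k}$ be closed and convex, and let $F_1\in\mathcal K$. In round $t$, let $Z_t$ be a table, possibly depending on the past. Apply Lemma 8 to $(Z_t,F_t)$ with accuracy $\varepsilon/2$ and fresh randomness. Obtain $F_{t+1}$ by a descent step within $\mathcal K$ along the resulting surrogate. For $T=\lceil4/\varepsilon^2\rceil$,
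$$\mathbb E\,\frac1T\sum_t\langle Z_t,F_t-M\rangle\le\varepsilon\qquad\text{for every }M\in\mathcal G\cap\mathcal K.$$

*Proof.* Replacing $Z_t$ by its surrogate costs at most $\varepsilon/2$ in expectation, by Lemma 8. After this replacement, the average is at most $1/\sqrt T$ by Lemma 5. ∎

One special case will be used as a subroutine. Let $\mathcal K=[0,1]^{U^k}$, and let the $Z_t$ be independent tables with a common mean $\bar Z$. Since $F_t$ is independent of $Z_t$, the average $F$ of the iterates satisfies
$$\mathbb E\langle\bar Z,F-M\rangle\le\varepsilon\qquad\text{for every }M\in\mathcal G.\tag{1}$$
We call this procedure $\mathsf{Fit}$.

## 5 Templates for metrics

We now describe a finite object that certifies the triangle inequality on all of $U$.

**Definition 4 (Template).** A *template* with $K$ types consists of symmetric functions $\mathrm{lo},\mathrm{hi}:[K]^2\to\Gamma$ and a function $\mathrm{val}:[K]\to\Gamma\cup\{0\}$ such that, for all $i,j,l$,
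$$|\mathrm{val}(i)-\mathrm{val}(j)|\le\mathrm{lo}(i,j)\le\mathrm{hi}(i,j)\le\mathrm{lo}(i,l)+\mathrm{lo}(l,j).\tag{2}$$
Let $S:U\times U\to\Gamma$ be symmetric with diagonal $\alpha$. The pair $(S,C)$ *fits* the template if there is a map $\tau:U\to[K]$ such that $C=\mathrm{val}\circ\tau$ and
$$\mathrm{lo}(\tau x,\tau y)\le S(x,y)\le\mathrm{hi}(\tau x,\tau y)\qquad\text{whenever }x\ne y.$$

If $(S,C)$ fits a template, then $S$ is a $\Gamma$-metric and $C$ is fair for it. For distinct individuals this is (2), and the cases with repetitions are immediate. Lemma 10 gives an approximate converse, with $K$ independent of the universe.

**Lemma 10.** For $\varepsilon\in(0,1)$ there is a computable $K$, bounded by a tower of height $\mathrm{poly}(1/\alpha,1/\varepsilon)$, with the following property. Let $S$ be a $\Gamma$-metric and let $C:U\to\Gamma\cup\{0\}$ be fair for it. Then some pair $(S^*,C^*)$ fits a template with at most $K$ types and satisfies
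$$\Pr_{x,y\sim\mathcal U}[S^*(x,y)\ne S(x,y)]\le\varepsilon,\qquad\Pr_{x\sim\mathcal U}[C^*(x)\ne C(x)]=0.$$

*Proof.* Put $\eta=\varepsilon\alpha/3$, and regard the values of $S$ as colors. All weights and densities refer to $\mathcal U$.

**Partition.** Call a pair $(U_i,U_j)$ of parts *regular* if every color has the same density up to $\eta$ on $U_i\times U_j$ and on $A\times A'$, whenever $A\subseteq U_i$ and $A'\subseteq U_j$ have relative weight at least $\eta$. We allow $i=j$.

Szemerédi's argument [Sze78] partitions the support of $\mathcal U$, refining the level sets of $C$, so that irregular pairs have total weight at most $\eta$. Indeed, the mean square density, summed over colors, is at most 1. While the irregular weight exceeds $\eta$, refining by witnessing sets raises this quantity by at least $\eta^5$. Each refinement turns $s$ parts into at most $s4^s$, which gives the bound on $K$.

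Call a color *popular* for a regular pair if its density there is at least $2\eta$. Every regular pair has a popular color, since $2\eta/\alpha\le1$. Regularity has the following consequence.

$(*)$ Let a color be popular for $(U_i,U_j)$, and let $A'\subseteq U_j$ have relative weight at least $\eta$. Then the points of $U_i$ that are joined in this color to less than an $\eta$ fraction of $A'$ have relative weight less than $\eta$.

**Popular colors obey polygon inequalities.** Let $s\ge2$. Suppose that $d_t$ is popular for $(U_{i_{t-1}},U_{i_t})$ for $1\le t\le s$, and that $d_0$ is popular for $(U_{i_0},U_{i_s})$. We claim that
$$d_0\le d_1+\dots+d_s.\tag{3}$$

By $(*)$, some $x_0\in U_{i_0}$ has a $d_1$-neighborhood $A_1\subseteq U_{i_1}$ and a $d_0$-neighborhood $A'\subseteq U_{i_s}$, both of relative weight at least $\eta$. For $t\ge2$, let $A_t$ consist of the points of $U_{i_t}$ with a $d_t$-neighbor in $A_{t-1}$. By $(*)$ and induction, $A_t$ has relative weight greater than $1-\eta$.

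Hence $A_s$ meets $A'$. A common point is at distance $d_0$ from $x_0$ and is joined to $x_0$ by a walk with steps $d_1,\dots,d_s$. The triangle inequality gives (3).

**The template.** Give each regular pair a length equal to its least popular color. Let $\mathrm{lo}(i,j)$ be the minimum of 1 and the lengths of all nonempty walks from $i$ to $j$ along regular pairs. Let $\mathrm{hi}(i,j)$ be the greatest popular color if the pair is regular, and $\mathrm{lo}(i,j)$ otherwise. Let $\mathrm{val}(i)$ be the value of $C$ on $U_i$.

The first inequality in (2) follows by applying the fairness of $C$ to each step of a walk. The second holds by construction. The third is trivial if its right side is at least 1. Otherwise the right side is the length of a walk from $i$ to $j$ with at least two steps. This length is at least $\mathrm{lo}(i,j)$ by definition, and at least every popular color of $(U_i,U_j)$ by (3).

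**Approximation.** Let $\tau$ record the part of each individual, and define it arbitrarily outside the support. Let $C^*=\mathrm{val}\circ\tau$. Obtain $S^*$ by clipping each off-diagonal value of $S$ into its interval. A value changes only if its pair of parts is irregular or its color is unpopular. This has probability at most $\eta+2\eta/\alpha\le\varepsilon$. ∎

## 6 Choosing representatives

In this section the penalty is known, and no arbiter is consulted.

### 6.1 Groups

Let $q$ be a power of two, and draw a sample $R_0$ of $q$ individuals. Put its members in group 0. Assign everyone else to groups $1,\dots,q$ by a pairwise independent hash function. A tuple is *clean* if no two of its positions have the same nonzero group.

Two distinct individuals receive the same hash value with probability $1/q$. Two independent draws are equal and outside $R_0$ with probability $\sum_x\mathcal U(x)^2(1-\mathcal U(x))^q\le1/q$. Therefore, over the groups and the tuple,
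$$\Pr[u\text{ is not clean}]\le k^2/q.\tag{4}$$

### 6.2 One sample of representatives

Fix the groups, an integer $\nu\in\{1,2\}$ and a finite alphabet $\Sigma$. A *labeling* $\sigma$ gives each $\nu$-element set $e\subseteq U$ a label from a nonempty list $A(e)\subseteq\Sigma$. Call $e$ *free* if its members lie in $\nu$ distinct nonzero groups.

Let $\varphi(u,\sigma)\in[0,1]$ vanish unless $u$ is clean, and let it depend on $\sigma$ only through the labels of sets of entries of $u$. Put $\Phi(\sigma)=\mathbb E_u\varphi(u,\sigma)$. Lemma 11 states that a labeling can be replaced by one of similar cost, using only those of its labels that involve representatives.

**Lemma 11.** There is a rule that uses a sample $R\supseteq R_0$ of size $\mathrm{poly}(q,1/\varepsilon,\log|\Sigma|)$ to turn any fixed labeling $\sigma^*$ into a labeling $\sigma$ such that:

1. $\mathbb E\,\Phi(\sigma)\le\Phi(\sigma^*)+\varepsilon$.
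2. If $e$ is free or meets $R_0$, then $\sigma(e)$ can be computed in $\mathrm{poly}(|R|,|\Sigma|)$ steps. The computation uses $A$ and $\varphi$ only within $e\cup R$, and uses $\sigma^*(e')$ only for sets $e'\subseteq e\cup R$ that meet $R$.

*Proof.* Free sets with the same groups form a *block*, so there are at most $q^2$ blocks. Starting from $\sigma^*$, we relabel one block at a time. Sets that are not free keep their labels.

**The rule.** A clean tuple contains at most one member of a given block, and contains it in only one way. Hence, for the current labeling $\sigma$ and the current block,
$$\Phi(\sigma)=\Phi_0+\sum_{e\in\text{block}}\mu(e)\,\mathrm{cost}_e(\sigma(e)),\qquad \mathrm{cost}_e(a)=\mathbb E_{w\sim\mathcal U^k}\sum_{\iota}\varphi(w^{e,\iota},\sigma^{e\to a}).$$
Here $\mu(e)=\prod_{x\in e}\mathcal U(x)$, and $\iota$ ranges over injections $e\to[k]$. The tuple $w^{e,\iota}$ is $w$ with the members of $e$ written into the positions given by $\iota$. The labeling $\sigma^{e\to a}$ is $\sigma$ with the label of $e$ changed to $a$.

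Neither $\Phi_0$ nor any $\mathrm{cost}_e$ depends on the current labels in the block. Draw $s$ fresh tuples $w$, add their entries to $R$, and use them to estimate every $\mathrm{cost}_e(a)$. Give $e$ the first label in $A(e)$ of least estimated cost.

**Accuracy.** The sum over $\iota$ lies in $[0,k^2]$. For each $e$, Hoeffding's maximal inequality bounds the expected largest estimation error by $k^2\sqrt{\ln(2|\Sigma|)/(2s)}$. Choose $s$ to make this at most $\varepsilon/2$. The old label belongs to $A(e)$, so the expected increase in $\Phi$ is at most $\varepsilon\sum_{e\in\text{block}}\mu(e)$. Summing over blocks proves part 1.

**Locality.** The estimates for $e$ use labels only of sets $e'\subseteq e\cup R$ other than $e$, and every such set meets $R$. The current label of $e'$ either equals $\sigma^*(e')$ or was computed in an earlier block. It therefore suffices to run the rule on the subsets of $e\cup R$, block by block. This proves part 2. ∎

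### 6.3 Two samples of representatives

For a known penalty $Q:U^k\times\Gamma^E\to[0,1]$, write $W(S,C)=\mathbb E_uQ(u,S(u))+V(C)$.

**Proposition 12.** There is a procedure $\mathsf{Optimize}$ whose output $(S,C)$ always fits a template with at most $K$ types. For every fixed pair $(S^*,C^*)$ that fits such a template,
$$\mathbb E\,W(S,C)\le W(S^*,C^*)+\varepsilon.$$
The procedure samples $\mathrm{poly}(K,1/\alpha,1/\varepsilon)$ individuals. Computing $S(x,y)$ and $C(x)$ takes $2^{\mathrm{poly}(K,1/\alpha,1/\varepsilon)}\mathrm{poly}(n)$ steps, and evaluates $Q$ and $c$ only on $x$, $y$ and sampled individuals.

*Proof.* Let $\varepsilon_0=\varepsilon/6$, and let $q$ be the least power of two that is at least $k^2/\varepsilon_0$. Define
$$W'(S,C)=\mathbb E_u\,\mathbf 1[u\text{ clean}]\,\big(Q(u,S(u))+c(u_1,C(u_1))\big).$$
Then $W'\le W\le W'+2\Pr_u[u\text{ is not clean}]$. Let $\tau$ be the type map of $(S^*,C^*)$.

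**From pairs to individuals.** Apply Lemma 11 with $\nu=2$, accuracy $\varepsilon_0$ and $\sigma^*=S^*$. The lists are the intervals of the template, and $\varphi(u,\sigma)=\mathbf 1[u\text{ clean}]\,Q(u,\sigma(u))$, with diagonal values equal to $\alpha$. This gives a sample $R$ and a labeling $\sigma$.

Define the *profile* of $x$ to be
$$\pi(x)=\big(\tau(x),\,(S^*(x,r))_{r\in R}\big)\in[K]\times\Gamma^R.$$
By part 2 of the lemma, the rule computes $\sigma(\{x,y\})$ from $Q$, the template, and the profiles of $x$, $y$ and the members of $R$. The only exceptions are pairs within one nonzero group, which never occur in clean tuples.

**Arbitrary profiles still give a metric.** Fix any template and any list of claimed profiles for $R$. For any assignment $p$ of claimed profiles to $U$, define $(S_p,C_p)$ as follows.

Let $C_p(x)$ be the value of the type in $p(x)$, and let $S_p(x,x)=\alpha$. For $x\ne y$, let $I$ be the interval for the types in $p(x)$ and $p(y)$. If $x$ and $y$ share a nonzero group, set $S_p(x,y)=\min I$. Otherwise run the rule for $\{x,y\}$ on the claimed profiles, resolving conflicting claims by a fixed convention, and clip the result into $I$.

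By construction, $(S_p,C_p)$ fits the template. If the template and the list are the true ones, then $C_\pi=C^*$ and $S_\pi$ agrees with $\sigma$ on clean tuples. In that case
$$\mathbb E\,W'(S_\pi,C_\pi)\le W(S^*,C^*)+\varepsilon_0 .$$

**From individuals to guesses.** The integrand defining $W'(S_p,C_p)$ lies in $[0,2]$ and depends on $p$ only through $p(u_1),\dots,p(u_k)$. Apply Lemma 11 to half of this integrand, with $\nu=1$, accuracy $\varepsilon_0$, $\sigma^*=\pi$ and a fresh sample $R'$. Every profile is an allowed label. For the true template and list, the resulting assignment $\hat p$ satisfies
$$\mathbb E\,W'(S_{\hat p},C_{\hat p})\le W(S^*,C^*)+3\varepsilon_0 .$$

The only unknowns needed to compute $(S_{\hat p},C_{\hat p})$ are the template and the profiles of $R$ and $R'$. Try all possibilities. This gives $2^{\mathrm{poly}(K,1/\alpha,1/\varepsilon)}$ candidates, each of which fits a template.

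**Selection.** Estimate $W$ for every candidate on $\mathrm{poly}(K,1/\alpha,1/\varepsilon)$ fresh tuples, and output the best. By Hoeffding's maximal inequality, this loses at most $\varepsilon_0$ in expectation. Passing from $W'$ to $W$ loses at most $2\varepsilon_0$ by (4). The total is $6\varepsilon_0=\varepsilon$. ∎

## 7 Generalization

### 7.1 Correcting the predicted penalty

A *verdict map* is a computable function $\psi:[0,1]^E\to J$ with $J$ finite. In this subsection, judgments depend on $d$ only through $\psi(d)$, and we write them as functions on $J$.

Let $\bar Z_j(u)$ be the expected penalty for verdict $j$ on $u$, and let $\chi_j(F)(u)=\mathbf 1[\psi(F(u))=j]$. With inner products summed over $j\in J$,
$$L(F)=\langle\bar Z,\chi(F)\rangle .$$
Algorithm 1 maintains a prediction $Q_t$ of $\bar Z$.

> **Algorithm 1.**
>
> 1. Set $Q_1=0$ and $T=\lceil|J|^2/\varepsilon^2\rceil$.
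> 2. For $t=1,\dots,T$:
>    - Run $\mathsf{Optimize}$ with accuracy $\varepsilon$ on the penalty $(u,d)\mapsto Q_{t,\psi(d)}(u)$, obtaining $(S_t,C_t)$.
>    - For each $j\in J$, run $\mathsf{Fit}$ with accuracy $\varepsilon/|J|$, obtaining $F_{t,j}$. Its tables are $u\mapsto\ell_u(j)-Q_{t,j}(u)$, where each $\ell_u$ is a fresh judgment on $u$.
>    - Obtain $Q_{t+1}$ by a descent step along $F_t-\chi(S_t)$ within $[0,1]^{J\times U^k}$.
> 3. Return $(S_t,C_t)$ for a uniformly random $t$.

**Proposition 13.** Let $\mathcal M'$ be a class of metrics such that $\{\chi_j(D):D\in\mathcal M'\}$ is line-learnable for every $j$. Let $D\in\mathcal M'$. Suppose that $(S^*,C^*)$ fits a template with at most $K$ types, and that $S^*$ and $D$ give different verdicts with probability at most $\varepsilon$. Then the output of Algorithm 1 fits a template and satisfies
$$\mathbb E[L(S)+V(C)]\le L(D)+V(C^*)+4\varepsilon .$$
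The algorithm uses $m(\Omega(\varepsilon/|J|))^k\,\mathrm{poly}(|J|/\varepsilon)$ nonadaptive judgments. Training and evaluation take time $2^{\mathrm{poly}(K,1/\alpha,1/\varepsilon)}\mathrm{poly}(n,|J|)$.

*Proof.* **Accuracy.** For each $t$,
$$\begin{aligned}L(S_t)+V(C_t)-L(D)-V(C^*)={}&\big[\langle Q_t,\chi(S_t)-\chi(D)\rangle+V(C_t)-V(C^*)\big]\\&+\langle\bar Z-Q_t,\,F_t-\chi(D)\rangle\\&+\langle F_t-\chi(S_t),\,Q_t-\bar Z\rangle .\end{aligned}$$
Condition on the earlier rounds. Since $\langle Q_t,\chi(S^*)-\chi(D)\rangle\le\varepsilon$, Proposition 12 bounds the expectation of the first line by $2\varepsilon$. The second line has expectation at most $\varepsilon$, by (1) summed over $j$. The average of the third line over $t$ is at most $|J|/\sqrt T\le\varepsilon$, by Lemma 5 with comparator $\bar Z$.

**Query complexity.** Only $\mathsf{Fit}$ consults the arbiters. It reads $\mathrm{poly}(|J|/\varepsilon)$ grids in total, and they can all be drawn in advance.

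**Running time.** Naive recursive evaluation could take time exponential in the number of rounds, so we tabulate instead. Store all samples, coins and judgments. To evaluate the output at $(x,y)$, let $X$ consist of $x$, $y$ and every sampled individual. Replay the algorithm, recording each function only on tuples from $X$.

Descent steps and averages are pointwise. In Lemma 8, the values of $P_i$ on $X^i\times R_{i+1}\times\dots\times R_k$ are computed from the corresponding values of $P_{i-1}$ and the values of $F$ on $X^k$. By Proposition 12, the values of $(S_t,C_t)$ on $X$ are computed from those of $Q_t$ on $X^k$. Thus no step leaves $X$. There are $\mathrm{poly}(|J|/\varepsilon)$ steps, and each takes time at most $2^{\mathrm{poly}(K,1/\alpha,1/\varepsilon)}\mathrm{poly}(n,|J|,|X|)$. ∎

### 7.2 Lipschitz judgments

*Proof of Theorem 1.* Let $\alpha=1/\lceil1/\varepsilon\rceil$, $J=\Gamma^E$ and $\psi(d)=d^+$. Replace each judgment $\ell$ by $\ell\circ\psi$. This changes the disagreement of any function by at most $\alpha$. By Lemma 6, Proposition 13 applies with $\mathcal M'=\mathcal M$.

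Fix $D\in\mathcal M$ and a classifier $C$ that is fair for it. Apply Lemma 10 to $(D^+,C^-)$ with accuracy $\varepsilon/|E|$. The resulting $S^*$ gives the same verdict as $D$ with probability at least $1-\varepsilon$, and $V(C^*)\le V(C)+\alpha$.

Run Algorithm 1 with the bound $K$ from Lemma 10. Let $\hat C$ be its classifier, and let $\hat D$ be its $\Gamma$-metric with the diagonal set to zero. This changes no verdict. Then $\hat D$ is a metric, $\hat C$ is fair for it, and for the original judgments
$$\mathbb E[L(\hat D)+V(\hat C)]\le L(D)+V(C)+4\varepsilon+3\alpha .$$
Replacing $\varepsilon$ by $\varepsilon/7$ completes the proof. ∎

### 7.3 Exact triplet judgments

Rounding distances can destroy most comparisons, so we need a different discretization.

**Lemma 14.** Let $D$ be a metric that is positive off the diagonal, and let $\rho\in(0,1)$. Put $1/\alpha=2\lceil12/\rho^4\rceil$. There is a $\Gamma$-metric $S^*$ with off-diagonal values in $[\frac12,1]$ that gives the same three-way verdict as $D$ on a random triplet with probability at least $1-4\rho$.

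*Proof.* Given a finitely supported real random variable and $\theta\in(0,1)$, cut the real line at its quantiles of orders $\theta,2\theta,\dots$. This gives at most $3/\theta$ ordered *cells*. Each is a single point or an open interval of probability at most $\theta$.

Form *global* cells for $D(a,b)$ with $\theta=\rho^3$, where $a,b\sim\mathcal U$. For each fixed $a$, form *local* cells for $D(a,b)$ with $\theta=\rho$.

Call $a$ *heavy* for an open global cell $I$ if $\Pr_b[D(a,b)\in I]>\rho$. If $I$ has probability $w_I$, then its heavy individuals have weight at most $w_I/\rho$. So the probability that a pair has its distance in an open global cell for which both endpoints are heavy is at most $\sum_I(w_I/\rho)^2\le\rho$.

Give each pair of distinct individuals a two-part code. The first part is the index of its global cell. If that cell is open and exactly one endpoint is heavy for it, the second part is the index of the pair's local cell at that endpoint. Otherwise the second part is 0. There are at most $12/\rho^4$ codes. Map them in lexicographic order into $\Gamma\cap[\frac12,1]$ to define $S^*$ off the diagonal.

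Consider a triplet $(a,b,c)$. Its verdict is preserved if $a\in\{b,c\}$, if $D(a,b)$ and $D(a,c)$ lie in different global cells, or if they share a one-point global cell. If they share an open global cell, the verdict can change only in three cases.

- The individual $a$ is not heavy for that cell. This case has probability at most $\rho$.
- Both $a$ and one of $b,c$ are heavy for it. This case has probability at most $2\rho$.
- The two distances share an open local cell of $a$. This case has probability at most $\rho$. ∎

*Proof of Theorem 2.* Let $\psi$ be the three-way comparison, and set the cost to zero. On a line that varies $b$ or $c$, each $\chi_j(D)$ is a difference of two members of $H_a$. Here we use that an open ball in a finite universe is a closed ball or is empty. On a line that varies $a$, each $\chi_j(D)$ is a difference of two members of $H_{b,c}$. These families are therefore line-learnable.

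Apply Lemma 14 with $\rho=\varepsilon/4$. Together with the zero classifier, $S^*$ fits the one-type template with $\mathrm{lo}=\frac12$ and $\mathrm{hi}=1$. Apply Proposition 13, letting $\mathsf{Optimize}$ use only this template. Setting the diagonal of the output to zero changes no verdict. Finally, rescale $\varepsilon$. ∎

## 8 Metrics on cohorts

On an explicit list of individuals, the metrics form a polytope onto which we can project directly.

*Proof of Theorem 3.* **A fixed pool.** First consider a list of $P$ individuals. Take the index set $[P]$, with the uniform distribution, as the universe, and write $L_P$ for disagreement on it. Let $\mathcal K$ be the set of metrics on $[P]$ that vanish between copies of the same individual. Projection onto $\mathcal K$ is a convex quadratic program of polynomial size. Since Assumption 1 holds for every distribution, Lemma 6 applies to the pool.

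Run Proposition 9 on pairs, with the following tables. In round $t$, draw $w\in[P]^k$. For $e=ab\in E$, let $u^{e,x,y}$ be $w$ with $x$ and $y$ written into positions $a$ and $b$. Let $\ell_{e,x,y}$ be a fresh judgment on this tuple, and set
$$Z_t(x,y)=\frac1{|E|}\sum_{e\in E}\partial_e\ell_{e,x,y}\big(F_t(u^{e,x,y})\big).$$
For uniform $x$ and $y$, each tuple $u^{e,x,y}$ is uniform. Conditioned on the past, convexity therefore gives
$$|E|\cdot\mathbb E\langle Z_t,F_t-D\rangle=\mathbb E_{u,\ell}\big[\nabla\ell(F_t(u))\cdot(F_t(u)-D(u))\big]\ge L_P(F_t)-L_P(D).$$
With accuracy $\varepsilon/(2|E|)$, the average $\hat D\in\mathcal K$ of the iterates satisfies $\mathbb EL_P(\hat D)\le L_P(D)+\varepsilon/2$.

This algorithm draws $N_0=O(m(\Omega(\varepsilon))/\varepsilon^4)$ indices and requests $O(m(\Omega(\varepsilon))^2/\varepsilon^6)$ judgments. Neither number depends on $P$, and the queried tuples depend only on the drawn indices.

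**Collecting the judgments in advance.** Draw $N_0$ individuals from $\mathcal U$ to play the role of these indices, and collect the judgments. When a cohort arrives, form a pool from these individuals, the cohort, and enough fresh draws that $P\ge4(N_0+k)^2/\varepsilon$. Shuffle the pool, run the algorithm on the stored judgments, and restrict $\hat D$ to the cohort.

Compare this with an ideal experiment in which the pool consists of independent draws, and the $N_0$ training indices and $k$ test indices are independent and uniform. Conditioned on these indices being distinct, the ideal experiment has the same distribution as the real one. The condition fails with probability at most $\varepsilon/4$, and penalties lie in $[0,1]$. For the same reason, $\mathbb EL_P(D)\le L(D)+\varepsilon/4$. The three errors sum to $\varepsilon$. ∎

## 9 Lower bounds

### 9.1 Enforcing the triangle inequality everywhere

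Call a tripartite graph on $N$ vertices a *$\beta$-graph* if it has at least $\beta N^2$ triangles and each edge lies in exactly one. For all large $N$, such graphs exist with $\beta\ge e^{-O(\sqrt{\log N})}$ [Beh46, RS78].

**Lemma 15.** Suppose there is a $\beta$-graph on $N$ vertices with $\beta\ge300\varepsilon$. Then an algorithm as in Theorem 4 needs time $\Omega(\varepsilon N^{1/3})$ on some universe of size $2N$.

*Proof.* **Instances.** Let the parts of the graph be $X_1,X_2,X_3$. The individuals are the pairs $(v,b)$, where $v$ is a vertex and $b$ is a bit. They are named by a uniformly random permutation, and $\mathcal U$ is uniform.

Give each edge $vv'$ a bit $s_{vv'}$, and join $(v,b)$ to $(v',b')$ if $b\oplus b'=s_{vv'}$. The bits of different triangles are independent. Within a triangle, they are uniform subject to having odd sum in the *odd* instances and even sum in the *even* instances.

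For distinct individuals, let $D_0$ be 1 on joined pairs over $X_1\times X_3$, $\frac13$ on other joined pairs, and $\frac23$ on all remaining pairs. Let it vanish on the diagonal. The arbiter answers according to $D_0$.

The class $H_r$ consists of the zero function and the sublevel indicators of $D_0(r,\cdot)$, so it has at most five members. The learner minimizes empirical error. Each judgment, each example passed to the learner, and each evaluation of a hypothesis needs one lookup of $D_0$.

**The algorithm distinguishes the instances.** A violation of the triangle inequality must have sides $\frac13,\frac13,1$. It must therefore lie over a triangle of the graph whose bits have even sum. So in an odd instance $D_0\in\mathcal M$, and $\mathbb EL(\hat D)\le\varepsilon$.

An even instance has at least $2\beta N^2$ edge-disjoint violations. Any metric differs from $D_0$ by a total of at least $\frac13$ on each of them. Hence every metric has disagreement at least $\beta/3\ge100\varepsilon$.

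Sum $|\hat D-D_0|$ over $\lceil1/\varepsilon\rceil$ random pairs, and compare the result with 50. By the inequalities of Markov and Chebyshev, this identifies the parity with probability at least $0.9$. If training plus one evaluation takes time $t$, this test makes $s=O(t/\varepsilon)$ lookups.

**Few lookups cannot distinguish them.** Reveal the identity of each individual when a lookup first touches it. The at most $2s$ identities form a uniform sample without replacement, independent of the bits. The graph has at most $N^2$ triangles, so three of these identities lie over a triangle with probability $O(s^3/N)$.

Outside this event, the lookups depend on at most one bit from each triangle. Those bits are independent and uniform under both parities. Hence $s=\Omega(N^{1/3})$. ∎

*Proof of Theorem 4.* Take $N=\lceil\exp(c_0\log^2(1/\varepsilon))\rceil$ for a sufficiently small constant $c_0>0$. For small $\varepsilon$, a $\beta$-graph with $\beta\ge300\varepsilon$ exists on $N$ vertices. Apply Lemma 15. ∎

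Lemma 15 also shows that a black-box running time $f(\varepsilon)\,\mathrm{poly}(n)$ forces every $300\varepsilon$-graph to have $\mathrm{poly}(f(\varepsilon)/\varepsilon)$ vertices. Any black-box proof of Theorem 1 therefore proves the Ruzsa–Szemerédi theorem, with a corresponding bound.

### 9.2 The learnability assumption and the number of judgments

**Proposition 16.** Let $H_r=H$ for all $r$, where $H$ is closed under complement. Consider real-valued queries with penalty $|d-z|$. Suppose an algorithm queries only sampled individuals and outputs a metric with $\mathbb EL(\hat D)\le\inf_{\mathcal M}L+\varepsilon$, for all distributions and arbiters. Then two runs and a validation step learn $H$ with excess error $O(\varepsilon)$, under any distribution $\mathcal U_0$ and any labeling $y:U\to\{0,1\}$.

*Proof.* Let $r$ be one labeled example, and let $\mathcal U$ be the equal mixture of $\mathcal U_0$ and the point mass at $r$. For $b\in\{0,1\}$, simulate an arbiter who answers $y(x)\oplus b$ on the pairs $\{r,x\}$ with $x\ne r$, and a fair coin on all other pairs. Every metric $F$ then has
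$$L(F)=\text{const}+\mathcal U(r)\sum_{x\ne r}\mathcal U_0(x)\,\big|F(r,x)-(y(x)\oplus b)\big|.$$
For $h\in H$, the metric $|h(x)-h(x')|$ belongs to $\mathcal M$. When $b=h(r)$, the sum for this metric is the error of $h$ outside $r$.

Predict the known label at $r$, and elsewhere predict 1 with probability $|\hat D(r,x)-b|$. Since $\mathcal U(r)\ge\frac12$, the expected excess error over $h$ is at most $2\varepsilon$. Try both values of $b$ and validate. ∎

For real-valued queries, the quadratic dependence on $m$ in Theorems 1 and 3 is also necessary. Let $\mathcal U$ be uniform on $s$ individuals and let $H$ contain all subsets, so that $m(\varepsilon)=O(s/\varepsilon^2)$. Choose the distances independently and uniformly from $\{\frac12,1\}$. The result lies in $\mathcal M$, and every unqueried pair of distinct individuals has expected error at least $\frac14$. A small constant excess disagreement therefore requires $\Omega(s^2)$ judgments.

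## 10 Discussion

### 10.1 Summary of main results

Agnostic learners for balls and their bounded intersections suffice to turn arbitrary human judgments into a true metric with near-optimal agreement, together with an exactly fair classifier. The human effort is polynomial. The superpolynomial dependence on accuracy falls only on computation and unlabeled samples, and it disappears for convex penalties on cohorts.

### 10.2 What the guarantees mean

Fairness holds for every pair with respect to the *learned* metric. Agreement with the arbiters holds on average over random tuples, so a particular pair may still receive a distance that the arbiters would reject. The choice of panel and penalty determines whose judgments count, and our results do not make that choice.

Triplet answers constrain only the order of distances, so the scale of the metric in Theorem 2 carries no information. An application that needs a scale should mix in real-valued queries and use Theorem 1 or 3. Unlike [Ilv19], we have not tried to minimize the number of such queries.

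### 10.3 Open questions

Theorem 1 is not practical, and there is a wide gap between its tower and the lower bound of Theorem 4. Lemma 15 ties any black-box improvement to the Ruzsa–Szemerédi problem. We do not know whether more access to the threshold classes, such as an explicit list of their members, permits a fully polynomial algorithm on the whole universe. We also do not know the optimal power of $1/\varepsilon$ in the number of judgments.
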